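# Computational Lower Bound and a Matching Learning Method for Data-Driven Projections in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A *data-driven projection* replaces a linear program (LP) in $n$ variables by an LP in $k$ variables, using an $n\times k$ matrix learned from past instances. Sakaue and Oki showed that $\tilde{\mathrm O}(nk^2)$ instances suffice to identify a nearly best matrix, and they proposed two heuristics for finding one. We ask what can be guaranteed in polynomial time if the learner may use more columns than the matrix it competes with. In the worst case, the learner must keep almost all variables: the number it can *remove* is about $n/k$.

For the lower bound, let $k=n^{\alpha}$ for any constant $\alpha\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner can remove $n^{1+\varepsilon}/k$ variables and retain an inverse-polynomial fraction of the optimal value. This holds even if $k$ columns solve every instance exactly, the feasible region is fixed, and the distribution of objectives is known. For the upper bound, we give an efficient rescaling method that removes any prescribed number $\ell$ of variables. If optimal values are at most $1$, it loses only $\mathrm O(k\ell/n)$ against the best $k$-column matrix, for all $k$ simultaneously. It applies to every fixed bounded feasible region and to varying regions that share an interior ball. The two bounds match up to a factor of $n^{\varepsilon}$.

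## 1 Introduction

Many applications solve a long sequence of similar LPs. Sakaue and Oki [20] proposed to accelerate such computations by learning a subspace from past instances and restricting future instances to it. The restricted LP has fewer variables, any solver can handle it, and its solutions are feasible for the original LP.

Their generalization bound shows that a projection matrix that performs well on polynomially many instances also performs well on future ones. It does not say how to find such a matrix. For this they use principal component analysis (PCA) and stochastic gradient ascent, which work well in experiments but have no approximation guarantee.

The training problem is non-convex, so one would not expect to solve it exactly. It is natural, however, to hope that extra columns can pay for efficiency. If ten columns suffice for LPs with a million variables, a method that finds a thousand good columns is still useful. Even a method that halves the number of variables would be worth having. This paper determines how much of this hope can be realized.

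### 1.1 Our contribution

We say that a matrix with $n-\ell$ columns *removes* $\ell$ variables. For efficient learners competing with $k$ columns, we locate a transition at $k\ell\approx n$.

**Computational lower bound.** Fix $0<\varepsilon<\alpha<1$. We show that it is NP-hard, under randomized reductions, to distinguish the following cases (Theorem 3.1):

- Some matrix with $n^\alpha$ columns solves every instance exactly.
- Every matrix that removes $n^{1-\alpha+\varepsilon}$ variables does no better than the trivial solution $x=0$, except on an exponentially small fraction of instances.

For example, when $n^{0.01}$ columns suffice, an efficient learner cannot be guaranteed to remove one percent of the variables. When $n^{0.99}$ columns suffice, it cannot be guaranteed to remove $n^{0.02}$ variables. The hard LPs have polynomially bounded integer data and differ only in independent random signs in the objective.

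**Learning method.** We complement this with a polynomial-time method that removes $\ell$ variables at an expected loss of $\mathrm O(Hk\ell/n)$ against the best $k$-column matrix, where $H$ bounds the optimal values (Theorem 4.2). The method does not know $k$ and does not assume that any matrix is exact. Thus the loss can be made $\mathrm o(H)$ when $k\ell=\mathrm o(n)$, whereas essentially the whole objective can be lost when $k\ell\ge n^{1+\varepsilon}$.

### 1.2 Related work

**Data-driven projections.** The model of [20] grew out of random projections for LPs [22] and is related to learned reparametrizations [23]. It has been extended to instance-dependent projections [12] and to quadratic programs [11, 18]. In particular, Nguyen and Nguyen [18] sharpen the pseudo-dimension bound to $\mathrm O(nk\min\{m,k\log m\})$ for $m$ constraints. These guarantees concern sample size rather than the optimization performed by the learner.

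**Exact compression of LPs.** The closest computational results concern a subspace that contains *all* optimal solutions for a set of objectives. Ye, Amin, and Ozdaglar [24] show that computing its dimension is NP-hard. Ye and Bennouna [25] nevertheless learn from samples, in polynomial time, a subspace of at most this dimension that works for most future objectives. A good projection only has to contain *one* good solution per instance, so it can be far smaller. Our lower bound shows that this benchmark behaves differently: neither samples nor a large dimension budget make it attainable. Sharma [21] proves hardness of other data-driven configuration problems.

**Subspace recovery and rescaling.** Megiddo [17] proved NP-hardness of finding a line that meets given convex sets in high dimension. Hardt and Moitra [10] efficiently recover a $k$-dimensional subspace that contains more than a $k/n$ fraction of given points, and they give evidence that this threshold is optimal. Their result is the nearest analogue of ours, with points in place of our convex cones. Our update follows the rescaling idea of the ellipsoid method and the rescaled perceptron [3]. The use of Gaussian width to predict whether a random subspace meets a cone comes from [5, 6, 2].

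**Sparse solutions.** Our reduction passes through a gap problem for sparse points of polytopes (Lemma 3.3). Hardness of sparse and low-rank solutions has a long history [1, 4, 7], and we claim no priority for such hardness in itself. We prove the robust form we need using the Reed–Solomon condenser of Guruswami, Umans, and Vadhan [9], which builds on [8], together with locally consistent distributions of hash values. Marx [16] used hashing for a related purpose in monotone circuits.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$th standard basis vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $z\ne0$ we write $\hat z=z/\|z\|$, and we set $\hat 0=0$. The Euclidean projection onto a closed convex set $\mathcal K$ is $\mathrm{proj}_{\mathcal K}$.

## 2 Data-driven projection with extra columns

We use the setting of [20]. An instance $\pi=(c,A,b)$ is the LP $\max\{c^\top x: Ax\le b\}$ with $A\in\mathbb R^{m\times n}$, and instances are drawn from a distribution $\mathcal D$.

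**Assumption 2.1.** In every instance, $x=0$ is feasible and the optimal value is at most $H$.

For a matrix $P$ with $n$ rows, the value of the *projected LP* is
$$u(P,\pi)=\max\{c^\top Py: APy\le b\}\in[0,H].$$
It depends only on the column span of $P$. Our benchmark is
$$\mathrm{OPT}_k=\sup_{P\in\mathbb R^{n\times k}}\ \mathbb E_{\pi\sim\mathcal D}[u(P,\pi)].$$

By the generalization bound of [20], maximizing the empirical value on $\tilde{\mathrm O}(nk^2/\varepsilon^2)$ instances yields, with high probability, $k$ columns of expected value at least $\mathrm{OPT}_k-\varepsilon H$. We instead require an *efficient* learner: a randomized algorithm that outputs a rational matrix $Q$ in time polynomial in the encoding length of the instances. In return, $Q$ may have $n-\ell$ columns. The question is how large $\ell$ can be.

## 3 Computational lower bound

This section proves the following theorem.

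**Theorem 3.1.** *Fix rationals $0<\varepsilon<\alpha<1$. There is a randomized polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to an explicit distribution $\mathcal D$ of LPs in $n\ge|\varphi|$ variables, of the following form.*

- *All instances have the same feasible region, which contains $0$ and lies in $[-1,1]^n$. Every instance has optimal value $1$.*
- *All data are integers of absolute value at most $n^5$. Each objective coefficient is either constant or an independent uniformly random element of $\{\pm n^4\}$.*

*Let $k=\lfloor n^\alpha\rfloor$ and $\ell=\lceil n^{1-\alpha+\varepsilon}\rceil$. With probability $1-\mathrm o(1)$ over the reduction, the following hold.*

*(a) If $\varphi$ is satisfiable, some $P\in\mathbb R^{n\times k}$ has $u(P,\pi)=1$ for every instance $\pi$.*

*(b) If $\varphi$ is unsatisfiable, every real matrix $Q$ with at most $n-\ell$ columns has $\Pr_{\pi\sim\mathcal D}[u(Q,\pi)>0]\le2^{-\ell/2}$.*

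**Corollary 3.2.** *Fix $\alpha,\varepsilon,k,\ell$ as above and a positive integer $C$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner has the following guarantee: given the description of a distribution of the above form with $\mathrm{OPT}_k=1$, it outputs $Q$ with at most $n-\ell$ columns and $\mathbb E_{Q,\pi}[u(Q,\pi)]\ge n^{-C}$.*

*Proof.* Apply the reduction once, and then repeat the following trial $n^{C+1}$ times. Run the learner for its allotted time and check the number of columns of its output $Q$. Draw a fresh $\pi$, solve the projected LP, and accept if $u(Q,\pi)>0$. A trial accepts with probability at least $n^{-C}$ in case (a) and at most $2^{-\ell/2}$ in case (b). Hence 3-SAT is in $\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

We first describe the idea. Consider variables $v_j$ constrained by $|v_j|\le a_j$, and an objective that asks for $v_j=h_ja_j$ with random signs $h_j$. A projection needs roughly one column for each nonzero capacity $a_j$. We let the capacities depend linearly on a point of an auxiliary polytope with about $D\ll n$ variables.

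A satisfying assignment gives a sparse point, for which only about $n/D$ capacities are nonzero. Without one, every point makes all but $D$ capacities nonzero. Choosing the point after seeing the signs saves only about $D$ further columns. This gives $k\approx n/D$ and $\ell\approx D$.

### 3.1 Polytopes with a hidden sparse point

The auxiliary polytope comes from the next lemma, which is proved in Appendix A.

**Lemma 3.3.** *For every fixed $\delta\in(0,1)$, a deterministic polynomial-time algorithm maps $\varphi$ to integers $D,d$ with $|\varphi|\le D\le d\le D^{1+\delta}$ and a nonempty polytope*
$$\mathcal M=\{\xi\in\mathbb R^d:\xi\ge0,\ E\xi=f\}\subseteq[0,1]^d .$$
*The entries of $E$ and $f$ are integers of absolute value at most $D$. For every $\xi\in\mathcal M$, the vector $\nu(\xi)=(\xi_1,\dots,\xi_D)$ sums to $1$. Moreover:*

*(a) If $\varphi$ is satisfiable, then $\nu(\xi^*)$ has at most $D^\delta$ nonzero entries for some $\xi^*\in\mathcal M$.*

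*(b) If $\varphi$ is unsatisfiable, then for every $\xi\in\mathcal M$, at least $D^{1-\delta}$ entries of $\nu(\xi)$ are at least $D^{-2}$.*

The near-linear bound on $d$ matters, because we will concede all auxiliary variables to the learner.

### 3.2 Construction of the LPs

By padding $\varphi$, we may assume that $D$ is sufficiently large. Apply Lemma 3.3 with $\delta=\varepsilon/8$, and set $n=\lfloor D^{(1-5\delta)/(1-\alpha)}\rfloor$. Since $5\delta<\alpha$, we have $n\ge D$. Consequently,
$$\tfrac12D^{1-5\delta}\le n^{1-\alpha}\le D^{1-5\delta}\qquad\text{and}\qquad \tfrac12D^{1+3\delta}\le\ell\le n. \tag{1}$$
In particular, $d=\mathrm o(\ell)$ and $D\log n=\mathrm o(\ell)$. Let $n'=n-d-1$.

For each $j\in[n']$, independently form a set $S_j\subseteq[D]$ from $\lceil D^{2\delta}\rceil$ independent uniform samples. Define the capacity $a_j(\xi)=\sum_{i\in S_j}\xi_i$. For $h\in\{\pm1\}^{n'}$, the instance $\pi_h$ has variables $x=(\zeta,\xi,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n'}$ and reads
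$$
\begin{aligned}
\text{maximize}\quad&\zeta-n^4\sum_{j=1}^{n'}\bigl(a_j(\xi)-h_jv_j\bigr)\\
\text{subject to}\quad&0\le\zeta\le1,\qquad \xi\ge0,\qquad E\xi=\zeta f,\\
&-a_j(\xi)\le v_j\le a_j(\xi)\qquad(j\in[n']).
\end{aligned}\tag{2}
$$
Each equation is written as two inequalities. The distribution $\mathcal D$ draws $h$ uniformly.

Because $\mathcal M$ is nonempty and bounded, the constraints on $\xi$ say exactly that $\xi\in\zeta\mathcal M$, also when $\zeta=0$. Hence $0\le a_j(\xi)\le1$, and the feasible region contains $0$ and lies in $[-1,1]^n$. On this region,
$$a_j(\xi)-h_jv_j=|v_j-h_ja_j(\xi)|.$$
The optimal value is therefore $1$. It is attained by $\zeta=1$, any $\xi\in\mathcal M$, and $v_j=h_ja_j(\xi)$. The claims about the coefficients are immediate from (2).

### 3.3 Analysis of the reduction

*Proof of Theorem 3.1(a).* Fix $\xi^*$ as in Lemma 3.3(a), and let $J^*=\{j:a_j(\xi^*)>0\}$. Then
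$$\mathbb E|J^*|\le n\lceil D^{2\delta}\rceil D^{\delta-1}\le2nD^{3\delta-1}.$$
By Markov's inequality and (1), with probability at least $1-2D^{-\delta}$ we have
$$|J^*|\le nD^{4\delta-1}\le n^\alpha D^{-\delta}\le k-1 .$$
Take the columns $(1,\xi^*,0)$ and $(0,0,e_j)$ for $j\in J^*$, padded with zero columns. For every $h$, their span contains the optimal solution $(1,\xi^*,(h_ja_j(\xi^*))_j)$. ∎

For part (b), we use a robust version of Odlyzko's observation [19] that a subspace of codimension $\ell$ contains at most a $2^{-\ell}$ fraction of all sign vectors.

*Proof of Theorem 3.1(b).* **Almost all capacities are large.** A fixed set $T\subseteq[D]$ with $|T|\ge D^{1-\delta}$ is disjoint from $S_j$ with probability at most $\exp(-D^\delta)$. The probability that some such $T$ is disjoint from $D$ of the sets is thus at most $2^Dn^D\exp(-D^{1+\delta})=\mathrm o(1)$. Assume from now on that this does not happen.

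Call $\tilde\nu\in[0,1]^D$ *admissible* if its entries are multiples of $n^{-4}$ and at least $D^{1-\delta}$ of them are at least $D^{-2}$. There are at most $(n^4+1)^D$ admissible vectors. For each of them, $\tilde a_j=\sum_{i\in S_j}\tilde\nu_i$ is at least $D^{-2}$ for all but at most $D$ indices $j$.

**Linear relations imposed by $Q$.** Let $V\subseteq\mathbb R^{n'}$ be the image of the column span of $Q$ under $(\zeta,\xi,v)\mapsto v$. Then $\dim V\le n-\ell$. In a basis matrix of $V$, choose a set $J$ of $\dim V$ rows with the largest absolute determinant. By Cramer's rule, there are numbers $\theta_{ji}\in[-1,1]$ such that
$$v_j=\sum_{i\in J}\theta_{ji}v_i\qquad\text{for all }v\in V\text{ and }j\notin J. \tag{3}$$

Suppose that $u(Q,\pi_h)>0$. A feasible point with positive objective value has $\zeta>0$. Dividing it by $\zeta$, we obtain $\xi\in\mathcal M$ and $v\in V$ with $\sum_j|v_j-h_ja_j(\xi)|<n^{-4}$. Round the entries of $\nu(\xi)$ up to multiples of $n^{-4}$. By Lemma 3.3(b), the result $\tilde\nu$ is admissible. It satisfies
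$$|v_j-h_j\tilde a_j|<(D+1)n^{-4}\le n^{-3}\qquad\text{for every }j.$$
Substituting into (3) gives
$$\Bigl|h_j\tilde a_j-\sum_{i\in J}\theta_{ji}h_i\tilde a_i\Bigr|<n^{-2}\le D^{-2}\qquad\text{for all }j\notin J. \tag{4}$$

**Counting sign vectors.** Fix an admissible $\tilde\nu$ and the signs $(h_i)_{i\in J}$. If $j\notin J$ and $\tilde a_j\ge D^{-2}$, at most one value of $h_j$ satisfies (4). There are at least $n'-|J|-D\ge\ell-d-1-D$ such indices. A union bound over $\tilde\nu$ yields
$$\Pr_h[u(Q,\pi_h)>0]\le(n^4+1)^D\,2^{-(\ell-d-1-D)}\le2^{-\ell/2},$$
since $d$ and $D\log n$ are $\mathrm o(\ell)$. ∎

**Remark 3.4 (Scope of the lower bound).** A learner that knows $\mathcal D$ can generate and solve its own training instances. Corollary 3.2 therefore covers methods that use optimal training solutions, including polynomial-time implementations of both methods of [20]. The gap also does not depend on ties between optimal solutions. Perturbing every objective coefficient by at most $n^{-2}$ changes every value $u(Q,\pi)$ by at most $1/n$.

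## 4 Learning method

We now show that an efficient learner can remove a number of variables proportional to $n/k$. We use the following condition, whose parameter enters only the sample size and the running time.

**Assumption 4.1.** A number $R\ge1$ is known with the following properties. All feasible regions contain a common ball of radius $1/R$, whose center $\bar x$ need not be known. They lie in the ball of radius $R$ around the origin, and every objective satisfies $\|c\|\le RH$.

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold, and let $1\le\ell<n$. From $\mathrm O(n\log(nR))$ training instances, the method of Section 4.1 computes a matrix $Q$ with $n-\ell$ columns such that*
$$\mathbb E_{Q,\pi}[u(Q,\pi)]\ \ge\ \mathrm{OPT}_k-\mathrm O\!\left(\frac{Hk\ell}{n}\right)\qquad\text{for every }k\ge1.$$
*The hidden constants are absolute. The running time is polynomial in $\log R$ and in the encoding lengths of the instances and of $H$.*

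**Remark 4.3 (Fixed feasible regions).** Assumption 4.1 is unnecessary when the instances have bounded encoding length and share a bounded feasible region. Compute the linear span of this region by linear programming, and let its dimension be $n-j$. If $j\ge\ell$, a basis of the span removes enough variables at no loss.

Otherwise, pass to coordinates in a rational basis of the span. The region becomes a full-dimensional rational polytope, so Assumption 4.1 holds with $\log R$ polynomial in the encoding length. We then remove $\ell-j$ further variables. Since $(\ell-j)/(n-j)\le\ell/n$, the same guarantee follows. In particular, Theorem 4.2 applies to the class of distributions in Theorem 3.1.

### 4.1 Rescaling-based method

Scale the objectives so that $H=1$. For an instance $\pi$ and a target value $t>0$, define the polyhedral cone
$$\mathcal C(\pi,t)=\{x: c^\top x\ge0,\ tAx\le(c^\top x)\,b\}.$$
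Since $b\ge0$, it contains every feasible $x$ with $c^\top x\ge t$. A point of the cone with $c^\top x=0$ satisfies $Ax\le0$, and hence is zero because the feasible region is bounded. Thus every nonzero $x\in\mathcal C(\pi,t)$ has $c^\top x>0$, and $tx/(c^\top x)$ is feasible with value $t$. Therefore,
$$u(Q,\pi)\ge t\iff\text{the span of $Q$ contains a nonzero point of }\mathcal C(\pi,t). \tag{5}$$

A random subspace of small codimension meets a wide cone but can miss a narrow one. A narrow cone, however, reveals a direction correlated with each of its points, including the point used by the unknown best projection. Our method repeatedly contracts such directions, and then picks a random subspace in the rescaled coordinates.

1. Set $\Lambda=\lceil\log_2(2nR^4)\rceil$, $N=n\Lambda$, and $B_1=I$.
2. For $i=1,\dots,N$, independently draw $\pi_i\sim\mathcal D$, a uniform $t_i\in\{1/n,2/n,\dots,1\}$, and a standard Gaussian vector $g_i\in\mathbb R^n$. Let $\mathcal K_i=B_i\,\mathcal C(\pi_i,t_i)$. Compute $z_i$ with $\|z_i-\mathrm{proj}_{\mathcal K_i}(g_i)\|\le1/2$, and set
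$$B_{i+1}=\bigl(I-\tfrac12\hat z_i\hat z_i^\top\bigr)B_i .$$
3. Draw a uniform $i^*\in[N]$ and a standard Gaussian matrix $\Gamma\in\mathbb R^{\ell\times n}$. Take $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|\le1$. Return a matrix $Q$ whose columns are $n-\ell$ linearly independent vectors in $\ker(\tilde\Gamma B_{i^*})$.

The two tolerances allow us to round. Appendix B gives the resulting polynomial-time implementation.

### 4.2 Wide and narrow cones

For a closed convex cone $\mathcal K\ne\{0\}$, let $S$ be its set of unit vectors. For a standard Gaussian vector $g$, define
$$\omega(\mathcal K)=\mathbb E\max_{y\in S}g^\top y\ \ge0,\qquad W(\mathcal K)=1+\omega(\mathcal K)^2 .$$

We use two standard facts; see [15]. First, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Second, Gordon's comparison inequality [5] gives, for every nonempty compact set $S$ of unit vectors and a standard Gaussian $\Gamma\in\mathbb R^{\ell\times n}$,
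$$\mathbb E\min_{\|w\|=1}\max_{y\in S}w^\top\Gamma y\ \ge\ \mathbb E\max_{y\in S}g^\top y-\sqrt\ell . \tag{6}$$

The next lemma shows that the same quantity $1/W(\mathcal K)$ bounds the probability of failure from above and the progress of an update from below.

**Lemma 4.4.** *Let $\mathcal K\ne\{0\}$ be a closed convex cone, and write $W=W(\mathcal K)$.*

*(i) $\mathbb E\|\mathrm{proj}_{\mathcal K}(g)\|^2\le W$.*

*(ii) If $\|\tilde\Gamma-\Gamma\|\le1$ always holds, then $\Pr[\tilde\Gamma\mathcal K\ne\mathbb R^\ell]\le17\ell/W$.*

*(iii) If $\|z-\mathrm{proj}_{\mathcal K}(g)\|\le1/2$ always holds, then $\mathbb E[(\hat z^\top y)^2]\ge1/(1000W)$ for every fixed unit vector $y\in\mathcal K$.*

*Proof.* (i) For a closed convex cone,
$$\|\mathrm{proj}_{\mathcal K}(g)\|=\max\{g^\top y:y\in\mathcal K,\ \|y\|\le1\}. \tag{7}$$
This is the positive part of $\max_{y\in S}g^\top y$. The latter has mean $\omega=\omega(\mathcal K)$ and variance at most $1$.

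(ii) If $\omega<4\sqrt\ell$, then $W\le17\ell$ and there is nothing to prove. Assume that $\omega\ge4\sqrt\ell$, and let
$$F(\Gamma)=\min_{\|w\|=1}\max_{y\in S}w^\top\Gamma y .$$
This function is $1$-Lipschitz in the operator norm, and hence in the Frobenius norm. If the convex cone $\tilde\Gamma\mathcal K$ is not all of $\mathbb R^\ell$, it lies in a halfspace bounded by a hyperplane through the origin. Then $F(\tilde\Gamma)\le0$, so $F(\Gamma)\le1$. By (6), $\mathbb EF(\Gamma)-1\ge\omega-\sqrt\ell-1\ge\omega/2$. Chebyshev's inequality bounds the probability by $4/\omega^2\le17\ell/W$.

(iii) The residual $g-\mathrm{proj}_{\mathcal K}(g)$ lies in the polar cone of $\mathcal K$, so $\mathrm{proj}_{\mathcal K}(g)^\top y\ge g^\top y$. We have $g^\top y\ge1$ with probability greater than $0.15$. By (i), we have $\|\mathrm{proj}_{\mathcal K}(g)\|^2\le20W$ with probability at least $0.95$. Both events hold with probability at least $0.1$. In that case $z^\top y\ge1/2$ and $\|z\|\le\sqrt{20W}+1/2\le5\sqrt W$, so $(\hat z^\top y)^2\ge1/(100W)$. ∎

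### 4.3 Bound on the expected loss

*Proof of Theorem 4.2.* Fix any $P\in\mathbb R^{n\times k}$. Let $L$ be the span of its columns and $\bar x$, so that $\dim L\le k+1$. Put $\rho=2^{-\Lambda}$ and $\tau=\rho^3$. Call a pair $(\pi,t)$ *good* if $u(P,\pi)\ge t+1/n$.

**Step 1: the cone of a good pair contains a ball centered in $L$.** Let $x^*$ be a feasible point in the span of $P$ with $c^\top x^*\ge t+1/n$, and let $\gamma=1/(2nR^2)$. For every feasible $x'$, the point $(1-\gamma)x^*+\gamma x'$ is feasible and has value at least $t+1/n-2\gamma R^2=t$. It therefore belongs to $\mathcal C(\pi,t)$.

Letting $x'$ range over the common ball gives a ball of radius $\gamma/R$ inside the cone. Its center is a nonzero point of $L$ of norm at most $R$. Since $\gamma/R^2\ge\rho$, scaling shows that
$$\mathcal C(\pi,t)\text{ contains the ball of radius $\rho$ around some unit vector }x\in L. \tag{8}$$

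**Step 2: a potential function.** Let the columns of $V$ be an orthonormal basis of $L$, and define
$$M_i=V^\top B_i^\top B_iV+\tau^2I,\qquad \Delta_i=\ln\det M_i-\ln\det M_{i+1}.$$
The update gives $M_{i+1}=M_i-\frac34a_ia_i^\top$, where $a_i=V^\top B_i^\top\hat z_i$. Hence
$$\Delta_i=-\ln\bigl(1-\tfrac34a_i^\top M_i^{-1}a_i\bigr)\ \ge\ \tfrac34a_i^\top M_i^{-1}a_i\ \ge0. \tag{9}$$
Since $\|B_i\|\le1$, all eigenvalues of $M_i$ lie in $[\tau^2,2]$. Thus
$$\sum_{i=1}^N\Delta_i\le(k+1)\ln(2/\tau^2)\le5(k+1)\Lambda. \tag{10}$$

**Step 3: narrow good cones decrease the potential.** Condition on $B_i$ and on a good pair $(\pi_i,t_i)$, and let $x$ be as in (8). We claim that
$$\frac1{W(\mathcal K_i)}\le\frac{13}n+3000\,\mathbb E_{g_i}[\Delta_i]. \tag{11}$$

First suppose that $\|B_ix\|>\tau$. Write $x=Vw$ with $\|w\|=1$, and let $y=B_ix/\|B_ix\|\in\mathcal K_i$. The Cauchy–Schwarz inequality gives
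$$a_i^\top M_i^{-1}a_i\ge\frac{(a_i^\top w)^2}{w^\top M_iw}=\frac{(\hat z_i^\top B_ix)^2}{\|B_ix\|^2+\tau^2}\ge\frac12(\hat z_i^\top y)^2 .$$
By (9) and Lemma 4.4(iii), $\mathbb E_{g_i}[\Delta_i]\ge3/(8000\,W(\mathcal K_i))$. This implies (11).

Now suppose that $\|B_ix\|\le\tau$. Each update at most halves the determinant, so $\det B_i\ge2^{-N}=\rho^n$. All singular values of $B_i$ are at most $1$, so at least $n/2$ of them are at least $\rho^2$. Let $U$ be the span of the corresponding left singular vectors.

By (8), for every unit vector $e\in U$, the point $B_ix+\tau e$ belongs to $\mathcal K_i$. Its norm is at most $2\tau$. Take $e$ in the direction of $\mathrm{proj}_U(g)$ and apply (7) to obtain
$$\mathbb E\|\mathrm{proj}_{\mathcal K_i}(g)\|\ \ge\ \mathbb E\,\frac{g^\top B_ix+\tau\|\mathrm{proj}_U(g)\|}{2\tau}\ =\ \frac12\,\mathbb E\|\mathrm{proj}_U(g)\| .$$
The mean norm of a standard Gaussian vector in dimension $j$ is at least $0.79\sqrt j$, as one sees by comparison with its $\ell_1$-norm. Lemma 4.4(i) now gives $W(\mathcal K_i)\ge0.79^2n/8\ge n/13$. This proves (11) in the second case.

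**Step 4: performance on a fresh instance.** Draw a fresh pair $(\pi,t)$ as in step 2 of the method, and let $\mathcal K=B_{i^*}\mathcal C(\pi,t)$. For each $i$, the matrix $B_i$ is independent of $(\pi_i,t_i)$. Hence $(B_i,\pi,t)$ and $(B_i,\pi_i,t_i)$ have the same law.

Let $Z=1/W(\mathcal K)$ if $(\pi,t)$ is good, and $Z=0$ otherwise. Averaging (11) over $i$, and using $\Delta_i\ge0$ and (10), we get
$$\mathbb E[Z]\le\frac{13}n+\frac{3000\cdot5(k+1)\Lambda}{N}=\mathrm O(k/n). \tag{12}$$

Suppose that $(\pi,t)$ is good and $\tilde\Gamma\mathcal K=\mathbb R^\ell$. Then $\tilde\Gamma B_{i^*}$ has rank $\ell$, so $Q$ spans its whole kernel. Choose a nonzero $x_1\in\mathcal C(\pi,t)$, and then $x_2\in\mathcal C(\pi,t)$ with $\tilde\Gamma B_{i^*}x_2=-\tilde\Gamma B_{i^*}x_1$. The sum $x_1+x_2$ lies in both the cone and the kernel. It is nonzero because $c^\top(x_1+x_2)>0$. By (5), $u(Q,\pi)\ge t$.

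Lemma 4.4(ii) and (12) therefore show that
$$\Pr[(\pi,t)\text{ is good and }u(Q,\pi)<t]\le17\ell\,\mathbb E[Z]=\mathrm O(k\ell/n).$$
Finally, $t$ is uniform on $\{1/n,\dots,1\}$ and independent of $(Q,\pi)$, so
$$\mathbb E[u(Q,\pi)]\ge\Pr[u(Q,\pi)\ge t]\quad\text{and}\quad\Pr[(\pi,t)\text{ is good}]\ge\mathbb E[u(P,\pi)]-2/n .$$
Together these give $\mathbb E[u(Q,\pi)]\ge\mathbb E[u(P,\pi)]-\mathrm O(k\ell/n)$. Taking the supremum over $P$ completes the proof. ∎

## 5 Conclusion

Polynomially many training instances determine a nearly best $k$-column projection, and so allow $n-k$ variables to be removed. We have shown that polynomial time allows only about $n/k$. For fixed bounded feasible regions and $k=n^\alpha$, a rescaling method removes $\mathrm o(n^{1-\alpha})$ variables at vanishing loss. Unless $\mathsf{NP}=\mathsf{RP}$, the exponent $1-\alpha$ cannot be increased, even if one gives up nearly all of the objective value.

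## 6 Limitations and discussions

The lower bound concerns the worst case and is consistent with the experiments in [20]. It shows that a guarantee explaining those experiments must use more than the existence of a good low-dimensional projection. Our objectives take large negative values on part of the feasible region, and the theorem says nothing specific about packing or network-flow LPs. It also concerns one matrix shared by all instances, and does not cover the instance-dependent projections of [12].

The bounds match only when $k$ is a fixed power of $n$. We do not determine the threshold for $k=n^{\mathrm o(1)}$, or the optimal rate at which the loss vanishes below the threshold. For varying feasible regions, the method needs a common interior ball, so instance-dependent implicit equations remain open. Finally, the method is meant to establish tightness. We have not optimized its constants or tested it experimentally.

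## Appendix A: Proof of Lemma 3.3

We first construct a polytope with all the required properties except the near-linear number of variables. We then compose it with itself.

By standard transformations and padding, we may assume that every clause involves three distinct variables, and that $\varphi$ has $r$ variables and at most $r$ clauses. Here $r$ is a sufficiently large power of two, at least the size of the original formula. Fix an integer $s\ge\max\{3,2/\delta\}$ and choose a prime $p\in[r^s,2r^s]$. Set
$$D_0=p^s,\qquad\kappa=\lfloor p/(2sr)\rfloor .$$
For large $r$, we have $\kappa\ge p/r^2\ge p^{1-2/s}$. Therefore
$$\kappa^s\ge D_0^{1-\delta}\qquad\text{and}\qquad 2rp\le p^2\le D_0^{\delta}. \tag{13}$$

### A.1 A list-size bound

For $z\in\mathbb Z^r$, let $f_z(X)=\sum_{i=1}^rz_iX^{i-1}$. Let $\gamma$ generate the multiplicative group of $\mathbb F_p$. For $a\in\mathbb F_p$, define
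$$G_a(z)=\bigl(f_z(a),f_z(\gamma a),\dots,f_z(\gamma^{s-1}a)\bigr)\in\mathbb F_p^s .$$
The following argument is from [8, 9]. We include it with our parameters.

**Lemma A.1.** *Let $T\subseteq\mathbb F_p^s$ with $|T|<\kappa^s$. Then fewer than $D_0$ vectors $z\in\{0,1\}^r$ satisfy $G_a(z)\in T$ for at least $p/2$ values of $a$.*

*Proof.* By counting coefficients, there is a nonzero polynomial $\Phi\in\mathbb F_p[Y_1,\dots,Y_s]$, of degree less than $\kappa$ in each variable, that vanishes on $T$. For $z$ as in the statement, the polynomial
$$\Phi\bigl(f_z(X),f_z(\gamma X),\dots,f_z(\gamma^{s-1}X)\bigr)$$
has degree less than $s\kappa r\le p/2$ and at least $p/2$ roots. Hence it is the zero polynomial.

Let $\vartheta$ be a root of $X^{p-1}-\gamma$ in an algebraic closure of $\mathbb F_p$. Then $\vartheta^{p^j}=\gamma^j\vartheta$ for all $j\ge0$. It follows that $\vartheta$ has degree $p-1$ over $\mathbb F_p$, and that $f_z(\gamma^j\vartheta)=f_z(\vartheta)^{p^j}$.

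Thus $f_z(\vartheta)$ is a root of $\Phi(Y,Y^p,\dots,Y^{p^{s-1}})$. Since $\kappa\le p$, this univariate polynomial is nonzero and has degree less than $p^s$. Since $r\le p-1$, distinct $z$ give distinct roots $f_z(\vartheta)$. ∎

### A.2 The basic polytope

A *test* is one of the following homomorphisms on $\mathbb Z^r$: a map $G_a$, or the map to $\mathbb F_2^3$ that reads the three variables of a clause. Choose a prime $p'$ with $r^2D_0^4<p'\le2r^2D_0^4$. For $y\in\mathbb F_{p'}$, define the *fingerprint* $F_y(z)=f_z(y)\in\mathbb F_{p'}$, in the spirit of [13].

Repeatedly halving $[r]$ produces $2r-1$ *dyadic intervals*. For every dyadic interval $I$, every $y$, and every test $G$, introduce a probability vector $\mu_I^{y,G}$ on the target group of $(F_y,G)$. It is intended to describe the hash value of the part of an assignment that lies in $I$. We impose the following linear constraints.

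1. If $I=\{i\}$, then $\mu_I^{y,G}$ is supported on the images of $0$ and $e_i$ under $(F_y,G)$.
2. If $I$ has halves $I'$ and $I''$, then $\mu_I^{y,G}$ is the law of the sum under some coupling of $\mu_{I'}^{y,G}$ and $\mu_{I''}^{y,G}$. The entries of the coupling are additional variables.
3. The first marginal of $\mu_I^{y,G}$ does not depend on $G$, and the second does not depend on $y$. We denote them by $\mu_I^y$ and $\mu_I^G$.
4. If $G$ is the test of a clause, then $\mu_{[r]}^G$ gives mass zero to the falsifying pattern.
5. The *output* $\nu$, indexed by the $D_0$ elements of $\mathbb F_p^s$, is the average of $\mu_I^{G_a}$ over all $(2r-1)p$ pairs $(I,a)$.

These constraints define a polytope $\mathcal M_0=\{\xi\ge0:E_0\xi=f_0\}\subseteq[0,1]^{d_0}$ with $d_0=D_0^{\mathrm O(1)}$. It can be constructed in time polynomial in $r$. After clearing the denominator in constraint 5, its coefficients are integers of absolute value at most $D_0$.

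Suppose that $z$ satisfies $\varphi$, and let $z_I$ agree with $z$ on $I$ and vanish elsewhere. The point masses at $(F_y(z_I),G(z_I))$ satisfy all constraints. By (13), the resulting output has at most $2rp\le D_0^\delta$ nonzero entries. The next lemma handles unsatisfiable formulas.

**Lemma A.2.** *Suppose that some point of $\mathcal M_0$ has fewer than $D_0^{1-\delta}$ output entries that are at least $D_0^{-2}$. Then $\varphi$ is satisfiable.*

*Proof.* Let $T\subseteq\mathbb F_p^s$ index those entries. The output has mass at most $1/D_0$ outside $T$. By constraint 5,
$$\mu_I^{G_a}(\mathbb F_p^s\setminus T)\le\beta:=2rp/D_0\qquad\text{for all }I\text{ and }a. \tag{14}$$
Let $\mathcal L$ consist of the $z\in\{0,1\}^r$ with $G_a(z)\in T$ for at least $p/2$ values of $a$. By (13) and Lemma A.1, $|\mathcal L|<D_0$.

**Candidates and an injective fingerprint.** Define candidate sets recursively by
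$$C_{\{i\}}=\{0,e_i\},\qquad C_I=(C_{I'}\cap\mathcal L)+(C_{I''}\cap\mathcal L).$$
The set $C_I$ consists of at most $D_0^2$ binary vectors supported in $I$. Two distinct binary vectors have the same fingerprint for fewer than $r$ values of $y$. The number of $y$ that cause a collision within some $C_I$ is therefore at most $2r\cdot(D_0^4/2)\cdot r<p'$. Fix $y$ such that $F_y$ is injective on every $C_I$.

Define measures on $C_I$ by
$$\lambda_I(z)=\mu_I^y(F_y(z)),\qquad\lambda_I^G(z)=\mu_I^{y,G}(F_y(z),G(z)),$$
and put $\eta_I=1-\min_G\lambda_I^G(C_I)$. Constraint 3 gives $\lambda_I^G\le\lambda_I$ pointwise, and injectivity gives $\lambda_I(C_I)\le1$. The nonnegative measure $\lambda_I-\lambda_I^G$ thus has total mass at most $\eta_I$. For every $Z\subseteq C_I$ and every test $G$, it follows that
$$\lambda_I(Z)\le\lambda_I^G(Z)+\eta_I\le\mu_I^G(G(Z))+\eta_I . \tag{15}$$

**The candidates carry almost all mass.** Apply (15) with $G=G_a$ and $Z=\{z\in C_I:G_a(z)\notin T\}$. By (14), this set has $\lambda_I$-mass at most $\beta+\eta_I$. Each $z\in C_I\setminus\mathcal L$ belongs to it for more than half of the values of $a$. Averaging over $a$ gives $\lambda_I(C_I\setminus\mathcal L)\le2(\beta+\eta_I)$. Hence, for every test $G$,
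$$\lambda_I^G(C_I\cap\mathcal L)\ge1-3\eta_I-2\beta . \tag{16}$$

Now let $I$ have halves $I'$ and $I''$, and consider the coupling in constraint 2. By (16), with probability at least $1-3\eta_{I'}-3\eta_{I''}-4\beta$, its two components are hash values of elements of $C_{I'}\cap\mathcal L$ and $C_{I''}\cap\mathcal L$. Their sum is then the hash value of an element of $C_I$, because $(F_y,G)$ is a homomorphism. Thus
$$\eta_I\le3\eta_{I'}+3\eta_{I''}+4\beta .$$
Constraint 1 gives $\eta_I=0$ for singletons. By induction, $\eta_I\le\frac45(6^j-1)\beta$ when $|I|=2^j$. In particular, $\eta:=\eta_{[r]}\le r^3\beta$, and so
$$(r+1)\eta\le\frac{4r^5}{p^{s-1}}\le\frac4r<1 .$$

**Some candidate satisfies $\varphi$.** By (15) and constraint 4, the candidates in $C_{[r]}$ that falsify a given clause have $\lambda_{[r]}$-mass at most $\eta$. Those that falsify some clause have mass at most $r\eta$. The total mass is at least $1-\eta>r\eta$, so some candidate satisfies every clause. ∎

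If $\mathcal M_0$ is empty, which we detect by linear programming, then $\varphi$ is unsatisfiable. In that case we replace $\mathcal M_0$ by the single point $\nu=(1/D_0,\dots,1/D_0)$. In either case, $\mathcal M_0$ now has every property in Lemma 3.3, with $D_0$ in place of $D$, except the upper bound on the number of variables.

### A.3 Reducing the share of auxiliary variables

Choose a constant integer $q\ge1$ with $d_0\le D_0^{\delta q}$, and let $D=D_0^q$. For each word $w$ over $[D_0]$ of length less than $q$, introduce a vector $\xi^w\in\mathbb R^{d_0}$. Let $m_w=1$ for the empty word, and let $m_{w\sigma}$ denote the $\sigma$th output coordinate of $\xi^w$. Define $\mathcal M$ by the linear constraints
$$\xi^w\ge0,\qquad E_0\xi^w=m_wf_0\qquad\text{for all }w\text{ with }|w|<q .$$
Since $\mathcal M_0$ is nonempty and bounded, these constraints say exactly that $\xi^w\in m_w\mathcal M_0$. Thus $\mathcal M$ is nonempty and lies in the unit cube. There are at most $D$ such words, so the number of variables is $d\le d_0D\le D^{1+\delta}$.

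Order the variables so that the $D$ coordinates $m_w$ with $|w|=q$ come first. They sum to $1$, because $\sum_\sigma m_{w\sigma}=m_w$ for every shorter word $w$.

If $\varphi$ is satisfiable, use the sparse point of $\mathcal M_0$, scaled by $m_w$, in every copy. Then at most $(D_0^\delta)^q=D^\delta$ of the first $D$ coordinates are nonzero.

If $\varphi$ is unsatisfiable, every word $w$ with $|w|<q$ and $m_w>0$ has at least $D_0^{1-\delta}$ extensions $w\sigma$ with $m_{w\sigma}\ge m_wD_0^{-2}$. By induction on the length, at least $D^{1-\delta}$ words of length $q$ have $m_w\ge D^{-2}$. This proves Lemma 3.3. ∎

## Appendix B: Running time of the learning method

We implement the method of Section 4.1 in rational arithmetic. Rounding every coordinate to the nearest multiple of $1/(2n)$ moves a vector in $\mathbb R^n$ by at most $1/4$. It also moves an $\ell\times n$ matrix by at most $1/4$ in the Frobenius norm. We obtain $\tilde\Gamma$ by rounding $\Gamma$ in this way.

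To obtain $z_i$, we round $g_i$, project the result exactly onto $\mathcal K_i$, and round again. Since projection is $1$-Lipschitz, $\|z_i-\mathrm{proj}_{\mathcal K_i}(g_i)\|\le1/2$. The exact projection is a rational convex quadratic program, which can be solved in polynomial time [14].

The method now depends on the Gaussian variables only through their rounded values. We truncate these at absolute value $N$ and sample them from their approximate distribution function. Their joint law is then reproduced in polynomial time within total variation distance $\mathrm O(1/n)$. This changes the expected objective value by $\mathrm O(H/n)$, which is absorbed in the bound of Theorem 4.2.

Projection onto a cone does not increase norms, so each $2nz_i$ is an integer vector of norm $N^{\mathrm O(1)}$. The entries of each update matrix therefore have a common denominator of $\mathrm O(\log N)$ bits, and the entries of every $B_i$ have $\mathrm O(N\log N)$ bits. In total, the method solves $N$ convex quadratic programs of polynomial encoding length and computes one kernel by Gaussian elimination.
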